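\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CAS}{\textsf{CAS}}
\newcommand{\FAS}{\textsf{FAS}}
\newcommand{\FAI}{\textsf{FAI}}
\newcommand{\CS}{\texttt{CS}}
\newcommand{\NCS}{\texttt{NCS}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\Ex}{\mathbb{E}}

\title{Tight Amortized Bounds for Recoverable Mutual Exclusion\\ from Compare-and-Swap and Fetch-and-Store}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{recoverable mutual exclusion (RME)} algorithm implements a lock that keeps working when processes crash individually and restart. Its cost is measured in \emph{remote memory references (RMRs)}. For $n$ processes with read, write, compare-and-swap (\CAS) and fetch-and-store (\FAS) instructions, the optimal worst-case cost of a passage is $\Theta(\log n/\log\log n)$.

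This bound need not describe the typical request. The \CAS/\FAS{} lock of Dhoked and Mittal costs $O(1)$ RMRs when no failure is recent, although its analysis charges each failure to many requests. A lock of Chan and Woelfel costs $O(1)$ RMRs amortized, but it uses fetch-and-increment.

We show that, with read, write, \CAS{} and \FAS{} alone, rare failures suffice to make the average request expensive. Consider the histories that contain at least $m$ times as many requests as failures. We prove that the best deterministic algorithm for given $n$ and $m$ incurs
\[
\Theta\!\left(1+\frac{\log n}{\log(m\log n)}\right)
\]
RMRs per request in its worst such history, in both the cache-coherent and the distributed shared memory model. In particular, the amortized complexity of RME from these instructions is $\Theta(\log n/\log\log n)$, so \FAS{} cannot replace fetch-and-increment. The lower bound allows unbounded memory, and it extends to randomized algorithms against an adaptive adversary. The matching upper bound follows from known components.
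\end{abstract}

\section{Introduction}

Mutual exclusion~\cite{Dij65} lets concurrent processes take turns executing a critical section. Golab and Ramaraju~\cite{GR19} adapted the problem to machines with non-volatile memory. In their \emph{recoverable mutual exclusion (RME)} problem, a process may crash at any moment, lose its private state and start again, while shared memory survives. The usual measure of cost is the number of \emph{remote memory references (RMRs)}, in either the \emph{cache-coherent (CC)} or the \emph{distributed shared memory (DSM)} model.

Without failures, queue locks achieve $O(1)$ RMRs per passage. They can be based on fetch-and-store (\FAS)~\cite{MCS91} or on fetch-and-increment (\FAI)~\cite{And90}. With failures, $O(\log n/\log\log n)$ RMRs per passage can be achieved using \FAS~\cite{GH17,JJJ19}. This is optimal in the worst case even if compare-and-swap (\CAS) and \FAI{} are also available~\cite{CW21}. However, that lower bound exhibits one slow passage, and it may crash many processes to obtain it. Failures are normally rare, and one would like to know how much rare failures cost the system as a whole.

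Dhoked and Mittal~\cite{DM20} studied how the cost depends on the number of failures. Their lock uses \CAS{} and \FAS{} and incurs $O(\min\{\sqrt{F+1},\log n/\log\log n\})$ RMRs per passage, where $F$ counts the failures whose \emph{consequence interval} overlaps the request. This interval lasts until all requests older than the failure have been satisfied, so one failure may be charged to a great many requests. In contrast, a lock of Chan and Woelfel~\cite{CW20}, which uses \FAI, pays only $O(1)$ RMRs per request and $O(1)$ RMRs per failure in total.

Can a lock built from \CAS{} and \FAS{} confine the consequences of a failure in the same way? We prove that it cannot, and we determine the optimal average cost at every failure rate. Table~\ref{tab} places the result among the known bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{RMR bounds for deterministic RME. Read and write are always available.}
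\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Source} & \textbf{Instructions} & \textbf{Measure} & \textbf{Bound}\\
\hline\hline
Jayanti et al.~\cite{JJJ19} & \FAS & worst passage & $O(\frac{\log n}{\log\log n})$\\ \hline
Chan, Woelfel~\cite{CW21} & \CAS, \FAS, \FAI & worst passage & $\Omega(\frac{\log n}{\log\log n})$\\ \hline
Dhoked, Mittal~\cite{DM20} & \CAS, \FAS & $F$ recent failures & $O(\min\{\sqrt{F+1},\frac{\log n}{\log\log n}\})$\\ \hline
Chan, Woelfel~\cite{CW20} & \CAS, \FAI & amortized & $O(1)$\\
\hline\hline
This work & \CAS, \FAS & amortized & $\Theta(\frac{\log n}{\log\log n})$\\ \hline
This work & \CAS, \FAS & average, failure rate $1/m$ & $\Theta(1+\frac{\log n}{\log(m\log n)})$\\ \hline
\end{tabular}
\end{table}

\paragraph{Our Contributions:}
The following results concern deterministic RME algorithms that use read, write, \CAS{} and \FAS{} and tolerate individual crashes. They hold in both the CC and the DSM model, with no restriction on the number or size of memory words.

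First, the amortized RMR complexity of RME is $\Theta(\log n/\log\log n)$ (Corollary~\ref{cor:amortized}). To our knowledge, no super-constant amortized lower bound was known for an instruction set that includes \FAS. Together with~\cite{CW20}, the bound separates \FAS{} from \FAI{} as tools for building recoverable locks.

Second, over histories with at least $m$ times as many requests as failures, the optimal average cost of a request is $\Theta(1+\log n/\log(m\log n))$, where the algorithm may depend on $m$ (Theorem~\ref{thm:rate}). Thus a failure rate of $1/\mathrm{polylog}\,n$ is asymptotically as harmful as a constant rate, and constant average cost is possible exactly when the rate is $n^{-\Omega(1)}$. An algorithm that charges a constant number of RMRs to each request must charge $n^{\Omega(1)}$ RMRs to each failure (Corollary~\ref{cor:price}).

Third, the cost falls on processes that do not crash. Every algorithm of polylogarithmic amortized complexity has a history in which a $1-o(1)$ fraction of the requests are failure-free and yet incur $\Omega(\log n/\log\log n)$ RMRs each (Corollary~\ref{cor:almostall}).

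The lower bound on the average cost also holds in expectation for randomized algorithms against an adaptive adversary (Theorem~\ref{thm:random}). The lower bounds are the new part of this work. The upper bounds come from choosing the degree of a known arbitration tree~\cite{GH17,JJJ19}.

Our starting point is a feature of the weakly recoverable queue lock in~\cite{DM20}: one crash just after a \FAS{} cuts off an entire sub-queue. We show that an adversary can exploit this against every algorithm, and can do so many times during almost every request.

\paragraph{Roadmap:}
Section~\ref{sec:model} gives the model. Section~\ref{sec:adv} constructs the adversary and proves the main lower bound, Theorem~\ref{thm:main}. Section~\ref{sec:tight} derives the tight bounds and the extension to randomized algorithms. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

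\section{System Model and Problem Formulation}
\label{sec:model}

We use the model of Golab and Ramaraju~\cite{GR19}, as presented in~\cite{DM20}. Logarithms are to base $2$, and $n\ge4$.

\subsection{System and failure model}

There are $n$ asynchronous processes with identifiers $1,\dots,n$. They share a collection of words, whose number and size may be unbounded. A step of a process is a local computation, an instruction on one shared word, or a crash. A crash, also called a \emph{failure}, resets the private state of that process to its initial value and leaves shared memory unchanged. A \emph{history} is a sequence of steps that the algorithm can produce from its initial configuration. Algorithms are deterministic except in Section~\ref{sec:random}.

\subsection{Process execution model}

A process cycles through the segments \NCS{} (non-critical section), \texttt{Recover}, \texttt{Enter}, \CS{} (critical section) and \texttt{Exit}. After a crash it starts again from \NCS. A \emph{passage} runs from the start of \texttt{Recover} to the end of \texttt{Exit} or to a crash. A \emph{request}, or super-passage, begins when a process with no pending request leaves \NCS. It remains \emph{pending} until that process completes a passage without crashing.

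Leaving \NCS{} and entering \CS{} are local steps. Both segments are finite and do not access the words of the lock.

\subsection{Problem definition}

Our lower bound needs only two properties.
\begin{description}
\item[Mutual Exclusion (ME)] No two processes are ever in \CS{} at the same time.
\item[Progress (PR)] There is no infinite history in which, from some point on, no process crashes, no request begins, and the processes with pending requests take steps in round-robin order.
\end{description}
PR follows from termination of \texttt{Exit} together with starvation freedom or deadlock freedom, even if these are required only when failures are finite in number. The algorithms used for our upper bounds are starvation-free when failures are finite in number, and they also have bounded exit and bounded critical section reentry.

\subsection{Performance measures}

In the DSM model, each process $p$ has a set $\home(p)$ of local words, and these sets are disjoint. An instruction by $p$ is an RMR if its word lies outside $\home(p)$.

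In the CC model, every instruction other than a read is an RMR. A read is an RMR unless the reader has a valid cached copy of the word. Caches start empty, a process obtains a copy only by accessing the word, and a non-read instruction by another process invalidates the copy. Our results hold whether or not a crash empties the cache. We put $\home(p)=\emptyset$ in this model.

For a finite history, let $P$ be the number of requests, $F$ the number of failures, and $C$ the total number of RMRs. The number of passages is at most $P+F$. We consider only histories with $P\ge1$.

\begin{definition}[amortized complexity]
The \emph{amortized RMR complexity} of an algorithm is the supremum of $C/(P+F)$ over its finite histories.
\end{definition}

\begin{definition}[cost at a failure rate]
For an integer $m\ge1$, the \emph{cost at failure rate $1/m$} of an algorithm is the supremum of $C/P$ over its finite histories with $F\le P/m$.
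\end{definition}

\subsection{Synchronization primitives}

The instruction $\FAS(X,b)$ stores $b$ in the word $X$. The instruction $\CAS(X,a,b)$ stores $b$ in $X$ if $X$ contains $a$, and otherwise has no effect. We let both return the previous value of $X$, which can only help the algorithm. A write is treated as a \FAS{} whose result is ignored. Reads and \CAS{} instructions are called \emph{conditional}.

A \emph{\CAS/\FAS{} lock} is an algorithm that uses only these instructions and satisfies ME and PR.

\section{An Adversary that Uses Few Failures}
\label{sec:adv}

Fix a \CAS/\FAS{} lock and one of the two memory models. Fix also integers $m\ge1$ and $1\le L\le R$ such that
\begin{equation}\label{eq:n}
n\ge(11Rm)^{4L}.
\end{equation}
Using at most $n/m$ failures, the adversary will make almost every process incur $L$ RMRs, unless the algorithm incurs $Rn$ RMRs in total.

\subsection{The main idea}

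A process cannot wait indefinitely if everything it has seen is consistent with its being the only contender. It also cannot safely enter \CS{} while nobody could have noticed it. So it must keep incurring RMRs. The difficulty for the adversary is that processes applying \FAS{} to the same word learn about each other.

Suppose $y_1,\dots,y_k$ and then $s$ apply \FAS{} to one word, and $s$ crashes at once. Each $y_i$ is suspended immediately after its instruction. We call this a \emph{chain}, and $s$ its \emph{sealer}. The word now carries no trace of $y_1,\dots,y_k$, or even of the number $k$. Process $y_{i+1}$ has received a value from $y_i$, but this is harmless if it is resumed only after $y_i$ has completed its request. One failure therefore wastes $k$ instructions, provided the chain is consumed in order.

To use this repeatedly, we arrange the processes in nested batches that form a tree of depth $L$ and large degree. Each level of the tree costs a process one RMR. The children of a batch are run to completion one after another, and each typically contains at most one process from any chain.

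An amortized bound cannot afford to lose a constant fraction of the processes at each level. We therefore assign processes to batches at random, and show that a process is unlikely to be noticed. For this to work, the adversary's own decisions must not reveal who is in a batch. The adversary simulates \emph{all} unnoticed processes as though they were in the current batch, and forms its groups from this simulation.

\subsection{Building blocks}

\paragraph{Parameters and labels.}
Put
\[
\eta=\frac1{4m},\qquad h=8Lm,\qquad D=1280L^2Rm^3,\qquad g_\ell=hD^\ell\quad(\ell\ge0).
\]
A \emph{node} is a nonempty string over $\{1,\dots,D\}$ of length at most $L$. Its length $|v|$ is its \emph{depth}. If $|v|<L$, its \emph{children} are $v1,\dots,vD$. A \emph{labelling} $\pi$ gives each process either a string of length $L$ or the symbol $\bot$. No node is a prefix of $\bot$.

For every labelling we define a deterministic procedure $\Adv(\pi)$. It visits the nodes in depth-first order and builds a history $E$. The nodes whose visits are in progress form the \emph{current path}.

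A process is \emph{hidden} until the adversary \emph{exposes} it. A hidden process is a \emph{member} of node $v$ if $v$ is a prefix of its label. It is \emph{live} if it is a member of a node on the current path. Only live processes will be exposed.

\paragraph{Records.}
At each node on the current path, the adversary keeps \emph{records} for hidden processes, whether or not they are members. A record of process $y$ has three parts:
\begin{itemize}[nosep]
\item a \emph{script}, which is a sequence of steps of $y$ with their results, and which determines the next step of $y$;
\item a set of \emph{claimed} words, each with a \emph{private value};
\item possibly a \emph{tag}, which is either a word or a chain.
\end{itemize}
A non-member with a record at $v$ is a \emph{phantom} at $v$. The \emph{current record} of a live process is its record at the deepest node of the current path of which it is a member. The process \emph{holds} the words claimed in that record. Claims in any other record do not count as holding.

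\paragraph{Public state.}
The \emph{public state} consists of:
\begin{itemize}[nosep]
\item the adversary's position in its procedure;
\item the records and groups at the nodes of the current path;
\item for each exposed process, its label, its private state, and the point of the procedure at which it was exposed;
\item a \emph{public memory} $M$, which initially equals the shared memory;
\item a set $W$ of process--word pairs, initially empty.
\end{itemize}
It includes neither $E$ nor the labels of hidden processes.

\paragraph{Exposing.}
To expose a live process $y$, the adversary copies the private values of the words held by $y$ into $M$, discards all records of $y$, and appends a crash of $y$ to $E$.

There is one exception, called \emph{releasing}. A released process is exposed in the same way but does not crash. It keeps the private state determined by its current script.

\paragraph{Draining.}
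To \emph{drain}, the adversary runs the exposed processes with pending requests in round-robin order until none is left. Their steps are applied to $M$ and appended to $E$. Just before such a process $q$ executes an instruction on a word $X$, we say that it \emph{touches} $X$. If a live process holds $X$, that process is exposed first. If $X\notin\home(q)$, the pair $(q,X)$ is added to $W$.

As soon as a step has made $|W|=Rn$, the whole procedure \emph{halts}.

\paragraph{Free instructions.}
The next instruction of a record, on a word $X$, is \emph{free} in two cases:
\begin{itemize}[nosep]
\item $X$ is claimed in the record. The instruction is then applied to the private value.
\item The model is CC, the instruction is a read, the script has accessed $X$ before, and $M(X)$ equals the value that its last access left in $X$. If $X$ is not claimed, the read returns $M(X)$.
\end{itemize}
The value that an access leaves is determined by its arguments and its result, so it can be found from the script.

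\subsection{The execution flow}

$\Adv(\pi)$ visits the nodes $1,\dots,D$ in order. The visit of a node $v$ of depth $\ell$ has the following phases.

\begin{enumerate}[label=\textbf{Phase \arabic*.},ref=\arabic*,leftmargin=*]
\item\label{ph:start} \emph{Create records.}
If $\ell=1$, every hidden process $y$ gets an untagged record. Its script is the step of leaving \NCS, and it claims $\home(y)$ with private values taken from $M$. The members of $v$ take that step in $E$.

If $\ell>1$, every record at the parent of $v$ is copied to $v$.

\item\label{ph:chain} \emph{Separate chains.}
For each chain formed at the parent of $v$ that contains two or more members of $v$, expose all those members. Then drain. This phase is empty if $\ell=1$.

\item\label{ph:turn} \emph{Take turns.}
In order of identifiers, each process $y$ that still has a record at $v$ takes a \emph{turn}, which updates that record as follows.
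\begin{enumerate}[label=(\roman*),nosep]
\item If the tag is a chain, append the pending \FAS{} to the script, with the result defined below, and remove the tag.
\item If the tag is a word $X$, then $y$ \emph{touches} $X$, claims it with private value $M(X)$, and removes the tag.
\item Extend the script by local steps and free instructions until it enters \CS{} or its next instruction is not free. Whenever the next step is an instruction, free or not, $y$ first \emph{touches} its word.
\end{enumerate}
If $y$ is a phantom, its touches have no effect. If its turn would never end, its record at $v$ is deleted instead.

If $y$ is a member, the steps in (iii) are also appended to $E$. If $y$ touches a word held by another live process $z$, a \emph{collision} occurs. The turn then ends before the claim or instruction, both $y$ and $z$ are exposed, and the adversary drains.

\item\label{ph:cs} \emph{Clear the critical section.}
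Expose every member whose script has entered \CS. Delete the record at $v$ of every phantom whose script has done so. Then drain.

\item\label{ph:leaf} \emph{Release.}
If $\ell=L$, release all members of $v$, drain, and end the visit.

\item\label{ph:group} \emph{Form and process groups.}
Partition the processes with records at $v$ into classes. Two processes are in the same class if their next instructions are on the same word, and are both \FAS{} or both conditional.

In a class of fewer than $g_\ell$ processes, tag each record with the word. Split every other class, by a fixed rule, into \emph{groups} whose sizes lie in $[g_\ell,2g_\ell)$.

Process the groups in a fixed order, ignoring processes that have been exposed in the meantime. For a group $G$ on word $X$, first expose the holder of $X$, if there is one. Then let $u=M(X)$ and proceed as follows.
\begin{enumerate}[label=(\alph*)]
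\item A \FAS{} group is called a \emph{chain}, and $u$ is stored as its \emph{initial value}. Tag its records with $G$. If $G$ contains members of $v$, the one with the largest identifier is the \emph{sealer} and the others are the \emph{links}. In $E$, the links execute their instructions in increasing lexicographic order of the key
\[
(\text{digit $\ell+1$ of the label},\ \text{identifier}),
\]
and then the sealer executes its own. Set $M(X)$ to the value stored by the sealer, and expose the sealer.

\item In a conditional group, consider first the processes whose instruction would leave $u$ unchanged. Append that instruction to their scripts with result $u$. Each remaining process is about to apply a \CAS{} that changes $u$. If none of these is a member of $v$, delete their records at $v$.

Otherwise the member among them with the largest identifier is the \emph{sealer}. It executes its \CAS{} in $E$, storing some $u'\ne u$. Set $M(X)=u'$ and expose the sealer. Append the instructions of the others to their scripts with result $u'$.

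Each instruction appended here to the script of a member is appended to $E$ at the same time.
\end{enumerate}
After the last group, drain.

\item \emph{Recurse.} Visit the children of $v$ in order.
\end{enumerate}

It remains to define the result used in Phase~\ref{ph:turn}(i). Let $G$ be the chain and $j$ the last digit of $v$. Among the \emph{exposed} links of $G$ whose key is smaller than $(j,y)$, take the one with the largest key. The result is the value that this link stored. If there is no such link, the result is the initial value of $G$.

This result depends only on the public state, provided we keep with each group the instructions of its processes. Indeed, the label of an exposed process and the point of its exposure determine whether it was a link.

An \emph{action} is one of the following: a step of a drain, a turn, the formation of the groups at a node, the processing of one group, or the part of Phase~\ref{ph:start}, \ref{ph:chain}, \ref{ph:cs} or~\ref{ph:leaf} that precedes draining. An action includes the exposures that it causes.

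\subsection{Correctness proof and complexity analysis}

We first show that $E$ is a history and that the procedure terminates. We then count RMRs and failures.

\begin{proposition}\label{prop:book}
The following hold in every run of $\Adv(\pi)$.
\begin{enumerate}[label=(\alph*),nosep]
\item After Phase~\ref{ph:start} of a visit, every member of the node has a record there.
\item When a turn begins, and when a visit begins or ends, no exposed process has a pending request.
\item When the visit of $v$ ends, $v$ has no members.
\end{enumerate}
\end{proposition}
\begin{proof}
A hidden process loses its record at a node of the current path only if it is a phantom there. In that case it is not a member of any descendant either. This gives (a). Every exposure is followed by a drain before any of the moments listed in (b). Part (c) holds at depth $L$ by Phase~\ref{ph:leaf}. It follows at smaller depths by induction, since a member of $v$ is a member of one of its children.
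\end{proof}

\begin{lemma}[realization]\label{lem:real}
After every action, $E$ is a history of the lock with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item No word has two holders. A held word contains its holder's private value, and every other word $X$ contains $M(X)$.
\item The steps of a live process in $E$ are those of its current script. If its current record is tagged with a chain, they are followed by its \FAS{} in that chain.
\item An exposed process has the private state given in the public state. A hidden process that is not live has taken no steps.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the actions.

When a visit of depth $1$ begins, the processes whose labels have a smaller first digit are all exposed, by Proposition~\ref{prop:book}(c). The new live processes claim disjoint sets of words with their actual values. At larger depths, Phase~\ref{ph:start} only replaces some current records by copies.

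An exposure preserves (a), because the values of the words that cease to be held are copied to $M$. If the process crashes, its new private state is its initial one, whatever results it had received. A released process has finished its turn and has no tag, so its script gives its actual state. Thus (c) is preserved too.

An instruction in a drain is applied to a word that nobody holds. It therefore has the same result and effect in $E$ as in $M$.

In a turn, a member claims only a word that nobody holds, and so obtains its actual value. Each instruction in (iii) is either on a word that the member holds or a read of a word that nobody holds. In both cases the script receives the actual result. Turns of phantoms change neither $E$ nor any current record.

Consider part (i) of the turn of a member $y$ of $v$. Then $y$ is a link of the chain. Let $j$ be the last digit of $v$. The links whose keys have a smaller digit are exposed, by Proposition~\ref{prop:book}(c). Every other link with digit $j$ is exposed as well, since otherwise Phase~\ref{ph:chain} would have exposed $y$. So all links before $y$ are exposed, and the result put in the script is the one that $y$ received in $E$.

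Finally, a group operates on a word that nobody holds, whose actual value is therefore $u$. In a chain with members, the sealer stores last, so the word ends with the value $M(X)$. In a chain without members, nothing changes. In a conditional group, the instructions before the sealer's return $u$ and have no effect. Those after it expect $u$ and find $u'\ne u$, so they return $u'$ and have no effect.
\end{proof}

The next lemma is the reason for keeping records of phantoms.

\begin{lemma}[stability]\label{lem:stable}
Let $\pi'$ be obtained from $\pi$ by changing the labels of a set $Y$ of processes to $\bot$. Consider an initial sequence of actions of $\Adv(\pi)$ that exposes no process in $Y$. Then $\Adv(\pi')$ has the same public state as $\Adv(\pi)$ after each of these actions.
\end{lemma}
\begin{proof}
Suppose the public states agree before an action. The live processes under $\pi'$ are those under $\pi$ that lie outside $Y$, and they have the same current records in both runs.

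Records are updated by the same rules for members and phantoms, with one exception: an endless turn deletes the record of a phantom. The turns of members in the given sequence all end, so the exception causes no difference. Labels of hidden processes can therefore affect the public state only through the choice of a set $S$ of processes to expose. This set is one of the following:
\begin{itemize}[nosep]
\item the holder of a given word, if any;
\item the members in a given chain, if there are at least two;
\item the two processes in the first collision of a turn, if any;
\item the members in \CS, or all members of a node of depth $L$;
\item the member with the largest identifier in a given set, if any.
\end{itemize}
In each case, $S$ is unchanged when processes outside $S$ cease to be live. This is also true when $S$ is empty. Since $S\cap Y=\emptyset$, both runs expose the same processes and update the public state in the same way.
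\end{proof}

\begin{lemma}[termination]\label{lem:term}
For every labelling $\pi$, the procedure $\Adv(\pi)$ terminates.
\end{lemma}
\begin{proof}
It suffices to rule out an endless drain and an endless turn of a member.

Suppose a drain never ends. Let $Y$ be the set of processes that are never exposed, and define $\pi'$ as in Lemma~\ref{lem:stable}. Then $\Adv(\pi')$ performs the same endless drain. In its history, the processes in $Y$ take no steps. After the last exposure, all processes with pending requests run in round-robin order forever, with no crashes and no new requests. This contradicts PR.

Suppose the turn of a member $y$ never ends. Let $Y$ contain all other processes that are hidden when this turn begins. Then $\Adv(\pi')$ reaches the same turn with the same public state, and that turn is again endless. By Proposition~\ref{prop:book}(b), only $y$ has a pending request. As in the proof of Lemma~\ref{lem:real}, all steps of the turn have their actual results. So $y$ runs alone forever, which contradicts PR.
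\end{proof}

\begin{lemma}[cost]\label{lem:cost}
If $\Adv(\pi)$ halts with $|W|=Rn$, then $E$ contains at least $Rn$ RMRs. Otherwise, every released process completes its request without crashing and incurs at least $L$ RMRs before entering \CS.
\end{lemma}
\begin{proof}
For each $(q,X)\in W$, the first access of $q$ to $X$ in $E$ is an RMR. This proves the first statement.

A released process $y$ never crashes, and the drain that follows its release completes its request. It has taken one turn as a member at each of the $L$ depths. Each turn ended before \CS, with an instruction that was not free. Each of the first $L-1$ such instructions is executed in Phase~\ref{ph:group} or in the next turn. The last one is executed after the release. They are thus $L$ distinct steps, all preceding the entry to \CS.

We check that each is an RMR. In the DSM model, its word lies outside $\home(y)$, because all of $\home(y)$ is claimed. In the CC model, the only case to consider is a read of a word $X$ that $y$ has accessed before. When the turn ended, $y$ had not claimed $X$ and had touched it without a collision. So nobody held $X$, and its actual value was $M(X)$. Since the read was not free, this value differed from the one left by the last access of $y$. Another process had therefore modified $X$, and $y$ has no valid copy when it executes the read.
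\end{proof}

For a node $v$, let $T_v$ be the set of words $X$ that some process $q$ with $X\notin\home(q)$ touches during the visit of $v$, either in a drain or in a turn as a member. The visit of $v$ includes the visits of its descendants. If $v$ is never visited, $T_v$ is empty.

\begin{lemma}\label{lem:touch}
For every depth $\ell$, we have $\sum_{|v|=\ell}|T_v|\le2Rn$.
\end{lemma}
\begin{proof}
A process that contributes to $T_v$ is a member of $v$ or takes part in a drain during its visit. By Proposition~\ref{prop:book}, it completes its request before the visit ends, unless the procedure halts first. So each process contributes to $T_v$ for at most one node $v$ of depth $\ell$.

It is therefore enough to count the pairs $(q,X)$ such that $q$ touches $X\notin\home(q)$ in a drain or in a turn as a member. Drains give $|W|\le Rn$ pairs. If a member touches a word outside its home for the first time, then its instruction is not free, and its turn ends. A process has at most $L$ turns as a member, so turns give at most $Ln\le Rn$ pairs.
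\end{proof}

We now choose the labels independently at random. Each is $\bot$ with probability $\eta$, and otherwise is uniform in $\{1,\dots,D\}^L$. Write $\pi^y$ for $\pi$ with the label of $y$ changed to $\bot$.

\begin{lemma}[leaving one process out]\label{lem:loo}
For every node $v$ and labelling $\pi$, let $B_v(\pi)$ be a set of processes. Let $N$ be the number of pairs $(y,v)$ such that $v$ is a prefix of $\pi(y)$ and $y\in B_v(\pi^y)$. Then
\[
\Ex N\le\frac1\eta\sum_v D^{-|v|}\,\Ex|B_v(\pi)|.
\]
\end{lemma}
\begin{proof}
The label $\pi(y)$ is independent of $\pi^y$ and has prefix $v$ with probability at most $D^{-|v|}$. Moreover,
\[
\Pr[y\in B_v(\pi^y)]=\Pr[y\in B_v(\pi)\mid\pi(y)=\bot]\le\frac1\eta\Pr[y\in B_v(\pi)].
\]
Multiply the two bounds and sum over $y$ and $v$.
\end{proof}

\begin{lemma}[few failures]\label{lem:few}
Let $Z$ be the number of processes that have label $\bot$ or crash in $E$. Then $\Ex Z\le n/m$.
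\end{lemma}
\begin{proof}
Every crash is caused by an exposure. We bound each kind of exposure separately.

\smallskip\noindent\emph{Case 1: Phase~\ref{ph:cs}.}
By Lemma~\ref{lem:real} and ME, at most one process is exposed at each node. There are at most $2D^L$ nodes.

\smallskip\noindent\emph{Case 2: processing a group.}
A group exposes at most one holder and one sealer. A node of depth $\ell$ has at most $n/g_\ell$ groups. The total is at most
\[
\sum_{\ell=1}^{L-1}D^\ell\cdot\frac{2n}{hD^\ell}\le\frac{2Ln}{h}.
\]

\smallskip\noindent\emph{Case 3: Phase~\ref{ph:chain}.}
Let $B_v$ be the union of the chains of the parent of $v$ that contain a member of $v$ when this phase begins. It is empty if $|v|=1$ or the phase is not reached. Every process is a member of at most one node of each depth. Hence
\[
\sum_{|v|=\ell}|B_v|\le2g_{\ell-1}n .
\]
Suppose $y$ is exposed in this phase at $v$. Then $v$ is a prefix of $\pi(y)$, and the chain of $y$ contains another member of $v$. By Lemma~\ref{lem:stable}, $\Adv(\pi^y)$ reaches the phase with the same chains, and the other process is still a member. So $y\in B_v(\pi^y)$. By Lemma~\ref{lem:loo}, the expected number of these exposures is at most
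\[
\frac1\eta\sum_{\ell=1}^{L}D^{-\ell}\cdot2hD^{\ell-1}n=\frac{2hLn}{\eta D}.
\]

\smallskip\noindent\emph{Case 4: drains and collisions.}
Say that a live process $z$ is \emph{hit} if it is exposed because another process $q$ touches a word $X$ that $z$ holds. A collision exposes one process in addition to the one that is hit. So the number of exposures in this case is at most twice the number of hits.

Consider a hit, and let $v$ be the node at which $z$, as a member, claimed $X$. Then $v$ is a prefix of $\pi(z)$. By Proposition~\ref{prop:book}(c), the hit occurs during the visit of $v$. If $|v|=1$, then $X\in\home(z)$. If $|v|>1$, then $z$ was tagged with $X$ at the parent of $v$.

We claim that $X\notin\home(q)$. For $|v|=1$ this holds because homes are disjoint. Let $|v|>1$. At the time of the hit, $q$ is live or is exposed with a pending request. By Proposition~\ref{prop:book}(b), its label has the same first digit as $v$. It was not yet exposed when $z$ claimed $X$, since otherwise it would already have completed its request, again by Proposition~\ref{prop:book}(b). So $q$ was live then and held all of $\home(q)$. As $z$ claimed $X$ without a collision, the claim follows.

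Now run $\Adv(\pi^z)$. By Lemma~\ref{lem:stable}, it reaches the action containing the hit with the same public state. If that action is a step of a drain, then $q$ again touches $X$. If it is a turn of $q$, then $q$ is still a member. No earlier collision occurs in this turn, because none occurred under $\pi$ and no new process is live. So $q$ touches $X$ in this case too. Therefore $X\in T_v(\pi^z)$.

Accordingly, define $B_v$ as follows. For $|v|=1$, it is the set of processes whose homes meet $T_v$. For $|v|>1$, it is the set of processes tagged at the parent of $v$ with a word of $T_v$. We have shown that $z\in B_v(\pi^z)$.

A word lies in at most one home. At a node of depth $\ell-1$ it is the tag of fewer than $2g_{\ell-1}$ processes, because it gives rise to at most two classes. Thus $|B_v|\le2g_{|v|-1}|T_v|$ at every depth. By Lemmas~\ref{lem:touch} and~\ref{lem:loo}, the expected number of hits is at most
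\[
\frac1\eta\sum_{\ell=1}^{L}D^{-\ell}\cdot2hD^{\ell-1}\cdot2Rn=\frac{4hLRn}{\eta D}.
\]

\smallskip
Adding the four cases and the processes with label $\bot$ gives
\[
\Ex Z\le\eta n+2D^L+\frac{2Ln}{h}+\frac{10hLRn}{\eta D}.
\]
By the choice of parameters, the first, third and fourth terms each equal $n/(4m)$. The second is at most $n/(4m)$, since $L\le R$ and~\eqref{eq:n} give
\[
8mD^L\le(8mD)^L\le(10240R^3m^4)^L\le(11Rm)^{4L}\le n.\qedhere
\]
\end{proof}

\begin{theorem}[main lower bound]\label{thm:main}
Let $m\ge1$ and $1\le L\le R$ be integers with $n\ge(11Rm)^{4L}$. In both the CC and the DSM model, every deterministic \CAS/\FAS{} lock for $n$ processes has a finite history in which each process completes exactly one request, no process crashes twice, at most $n/m$ failures occur, and at least one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The total number of RMRs is at least $Rn$.
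\item At least $(1-1/m)n$ processes never crash and incur at least $L$ RMRs each before entering \CS.
\end{enumerate}
In particular, if $m\ge2$, the history contains at least $Ln/2$ RMRs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:few}, some labelling has $Z\le n/m$. Its history $E$ is finite by Lemma~\ref{lem:term}. A process is exposed at most once, so it crashes at most once, and there are at most $Z$ failures.

If the procedure halts with $|W|=Rn$, Lemma~\ref{lem:cost} gives (a). Otherwise, by Proposition~\ref{prop:book}(c), every process whose label is not $\bot$ is exposed. Hence $n-Z$ processes are released, and Lemma~\ref{lem:cost} gives (b).

Finally, extend $E$ without failures. Complete the pending requests in round-robin order, and then let each process that has made no request make one alone. By PR, the extension is finite.
\end{proof}

\section{Tight Amortized Bounds}
\label{sec:tight}

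All statements in this section hold in both memory models.

\subsection{A matching upper bound}

A \emph{$d$-port} lock may be used by any processes, provided that each request keeps one of $d$ ports throughout and that concurrent requests use different ports. We use two results of Jayanti, Jayanti and Joshi, which build on work of Golab and Hendler~\cite{GH17}.

\begin{theorem}[\cite{JJJ19}]\label{thm:jjj}
The following recoverable locks can be built from read, write and \FAS.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $d\ge2$, a $d$-port lock in which a request with $f$ failures incurs $O(1+fd)$ RMRs.
\item An $n$-process lock in which every passage incurs $O(\log n/\log\log n)$ RMRs.
\end{enumerate}
Both satisfy mutual exclusion, bounded exit and bounded critical section reentry, and both are starvation-free in histories with finitely many failures.
\end{theorem}

The lock in (b) is an arbitration tree made of locks of type (a). We record what the same construction gives for an arbitrary degree.

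\begin{proposition}\label{prop:tree}
For $2\le d\le n$, there is a \CAS/\FAS{} lock with $C=O\bigl((P+dF)\lceil\log_d n\rceil\bigr)$ in every finite history.
\end{proposition}
\begin{proof}
Place the processes at the leaves of a $d$-ary tree of height $H=\lceil\log_d n\rceil$, with a $d$-port lock at each internal node. A process acquires the locks on its path from the bottom up, using the port of the child from which it arrives. It releases them from the top down. After a crash, it starts again at the bottom.

While a process has a pending request at a node, no other process can acquire the child lock below its port. This remains true across crashes, by critical section reentry. So ports are used correctly, and the root lock gives ME. With finitely many failures, progress follows by induction from the root downwards, since each node's critical section ends once the requests above it complete. Bounded exit and bounded reentry are inherited from the $H$ locks on the path.

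A request with $f$ failures makes at most $f+1$ requests at each of these locks, and they contain at most $f$ failures together. By Theorem~\ref{thm:jjj}(a), its cost is $O(H(1+fd))$. Summing over requests proves the bound.
\end{proof}

\subsection{The optimal cost at every failure rate}

\begin{theorem}\label{thm:rate}
For all integers $n\ge4$ and $m\ge1$, the optimal cost at failure rate $1/m$ of a deterministic \CAS/\FAS{} lock for $n$ processes is
\[
\Theta\!\left(1+\frac{\log n}{\log(m\log n)}\right),
\]
where the implied constants are absolute.
\end{theorem}
\begin{proof}
For the upper bound, first let $m\le\log n$. There are at most $P+F\le2P$ passages, so Theorem~\ref{thm:jjj}(b) gives cost $O(\log n/\log\log n)$. This suffices because $\log(m\log n)\le2\log\log n$.

If $m>\log n$, use Proposition~\ref{prop:tree} with $d=\min\{m,n\}$. Then $dF\le P$, so the cost is $O(1+\log n/\log m)$. This suffices because $\log(m\log n)\le2\log m$.

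For the lower bound, put $m'=\max\{m,2\}$ and
\[
L=\left\lfloor\frac{\log n}{4\log(11m'\log n)}\right\rfloor .
\]
If $L\ge1$, then $L\le\log n$ and $(11Lm')^{4L}\le n$. Theorem~\ref{thm:main}, applied with $m'$ and $R=L$, shows that the cost is at least $L/2$.

If $L=0$, we need only a constant lower bound. Two processes cannot both enter \CS{} alone from the initial configuration without an RMR. Their runs would access disjoint sets of words, and could be combined to violate ME. So some failure-free history with one request contains an RMR.
\end{proof}

\begin{corollary}[amortized complexity]\label{cor:amortized}
The optimal amortized RMR complexity of a deterministic \CAS/\FAS{} lock is $\Theta(\log n/\log\log n)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:jjj}(b). For the lower bound, take $m=1$ in Theorem~\ref{thm:rate} and note that $P+F\le2P$.
\end{proof}

With \FAI{} in place of \FAS, the amortized complexity is $O(1)$~\cite{CW20}. That algorithm uses unbounded memory and a weaker form of starvation freedom than the one in~\cite{DM20}. Our lower bound permits both, so the difference is due to the instructions.

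\begin{corollary}[price of a failure]\label{cor:price}
Let $a\ge1$ and $b\ge2$ be integers. If a deterministic \CAS/\FAS{} lock satisfies $C\le aP+bF$ in every finite history, then
\[
b>\frac{n^{1/(8a+12)}}{22a+33}.
\]
Conversely, for every integer $H\ge1$, some such lock has $a=O(H)$ and $b=O(Hn^{1/H})$.
\end{corollary}
\begin{proof}
Put $m=b$ and $L=R=2a+3$. If the inequality fails, then $n\ge(11Rm)^{4L}$. Theorem~\ref{thm:main} gives a history with $C\ge(a+\frac32)n$, whereas $aP+bF\le(a+1)n$. For the converse, take $d=\lceil n^{1/H}\rceil$ in Proposition~\ref{prop:tree}.
\end{proof}

\begin{corollary}[almost all requests are slow]\label{cor:almostall}
Fix a constant $c\ge1$ and let $n$ be sufficiently large. Every deterministic \CAS/\FAS{} lock of amortized RMR complexity at most $\log^c n$ has a history with $n$ requests and at most $n/\log^c n$ failures in which all but $n/\log^c n$ requests are failure-free and incur $\Omega(\log n/\log\log n)$ RMRs each.
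\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=\lceil\log^c n\rceil$, $R=2m+1$ and $L=\lfloor\log n/(4\log(11Rm))\rfloor$. Alternative (a) is impossible, since $C\le m(P+F)\le2mn$.
\end{proof}

\subsection{Randomized algorithms}
\label{sec:random}

Now let local steps flip coins. An \emph{adaptive adversary} chooses each step or crash knowing the history so far, including the outcomes of past flips but not of future ones. It may use coins of its own. We require ME to hold always, and violations of PR to have probability zero under every adaptive adversary.

\begin{theorem}\label{thm:random}
Let $m\ge2$ and $L\ge1$ be integers with $n\ge(22Lm)^{4L}$. For every randomized \CAS/\FAS{} lock, there is an adaptive adversary under which, with probability one, each process makes one request and at most $n/m$ failures occur, and under which the expected total number of RMRs is at least $Ln/4$.
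\end{theorem}
\begin{proof}
Use the construction of Section~\ref{sec:adv} with $R=L$ and with $2m$ in place of $m$. For each process $y$ and node $v$, take an infinite random tape $\omega(y,v)$ to supply the coins in the turn of $y$ at $v$, whether $y$ is a member or a phantom. A further tape $\omega(y,*)$ supplies all other coins of $y$. The tapes are independent of each other and of $\pi$.

For fixed $\pi$, the procedure is an adaptive adversary. The tape $\omega(y,*)$, and the tapes $\omega(y,v)$ for prefixes $v$ of $\pi(y)$, are read only when $y$ actually flips a coin in $E$. No position is read twice, and the turn of a member can be carried out one step at a time. All remaining tapes are private coins of the adversary.

For fixed $\omega$, the proofs of Proposition~\ref{prop:book} and Lemmas~\ref{lem:real} and~\ref{lem:stable} are unchanged. The proof of Lemma~\ref{lem:term} shows that if the procedure fails to terminate for some labelling, then its history violates PR for some labelling. There are finitely many labellings, so this has probability zero. For every other $\omega$, Lemmas~\ref{lem:cost}--\ref{lem:few} hold with expectation over $\pi$ alone. Hence $\Ex Z\le n/(2m)$, and Markov's inequality gives $Z\le n/m$ with probability at least $1/2$.

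The adversary chooses $\pi$ at random and follows the procedure, abandoning it just before any crash that would exceed the limit of $n/m$. It then completes the history as in Theorem~\ref{thm:main}. Whenever $Z\le n/m$, the procedure is not abandoned, and the history contains at least $Ln/2$ RMRs.
\end{proof}

For $m\ge2$, taking $L=\lfloor\log n/(4\log(22m\log n))\rfloor$ whenever this is positive gives the same asymptotic lower bound as Theorem~\ref{thm:rate}.

\section{Related Work}
\label{sec:related}

Golab and Ramaraju~\cite{GR19} formulated the RME problem and gave an $O(\log n)$ solution. Golab and Hendler~\cite{GH17} proposed an arbitration tree of repairable queue locks to obtain sub-logarithmic complexity in the CC model. Jayanti, Jayanti and Joshi~\cite{JJJ19} identified liveness problems in that algorithm and gave the construction for both models that we use in Section~\ref{sec:tight}. Katzan and Morrison~\cite{KM20} obtained $O(\log_w n)$ RMRs using fetch-and-add on $w$-bit words. If all processes always crash together, constant worst-case complexity is possible~\cite{GH18,JJJ23}. Our adversary depends on crashing a sealer while the links survive.

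Dhoked and Mittal~\cite{DM20} introduced consequence intervals and weak recoverability, and used them to obtain their failure-adaptive lock. Their extended work~\cite{DM21} adds fairness and adaptivity to contention. The sub-queues in their weakly recoverable lock suggested our chains. Corollaries~\ref{cor:price} and~\ref{cor:almostall} show that their instruction set does not allow the cost of a failure to be confined to a constant number of RMRs.

The closest lower bound is that of Chan and Woelfel~\cite{CW21}. The idea of hiding a \FAS{} behind a process that then crashes comes from their proof. They keep one undiscovered process from each surviving group and discard a large fraction of the processes in each round, which yields one slow passage. Their theorem also covers \FAI, so in view of~\cite{CW20} it has no amortized version in that generality. Our proof uses a property that \FAI{} lacks: one overwriting instruction conceals how many instructions came before it. Chan, Giakkoupis and Woelfel~\cite{CGW23} proved a worst-case trade-off between word size and RMRs for arbitrary single-word instructions.

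Keeping processes invisible to one another is a classical technique, used by Cypher~\cite{Cyp95} and by Anderson and Kim~\cite{AK02}. Fan and Lynch~\cite{FL06} and Attiya, Hendler and Woelfel~\cite{AHW08} proved $\Omega(n\log n)$ bounds on the total cost of $n$ requests, using the information needed to order the processes. Giakkoupis and Woelfel~\cite{GW12} proved an $\Omega(\log n/\log\log n)$ bound for randomized mutual exclusion from registers and \CAS{} against an adaptive adversary. Our use of a hidden random order is in the spirit of these works. Their results concern failure-free systems, and so cannot extend to \FAS.

\section{Conclusion, Discussions and Future Work}
\label{sec:conclusion}

\subsection{Long histories}

Theorem~\ref{thm:main} uses one request per process. Its proof needs only that the starting configuration has no pending request and, in the CC model, that caches are empty. In the DSM model we can therefore repeat the construction, obtaining arbitrarily long histories with the same bounds on failure rate and average cost.

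In the CC model, if a crash empties the cache, we can crash every process between repetitions. This keeps $F\le2P$, so Corollary~\ref{cor:amortized} also holds for arbitrarily long histories. We have not proved the corresponding statement for long CC histories at a low failure rate.

\subsection{Conclusion}

We have determined the amortized RMR complexity of recoverable mutual exclusion from read, write, \CAS{} and \FAS, and how the average cost of a request depends on the failure rate. With these instructions, amortization gives no asymptotic gain over the worst case, and constant average cost requires a polynomially small failure rate.

The upper bound in Theorem~\ref{thm:rate} chooses its tree using $m$. It would be interesting to find a single lock that is optimal at all rates at once. We also leave open the amortized complexity of randomized \CAS/\FAS{} locks against an adversary that must fix its schedule and crashes in advance.

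\end{document}
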